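\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Inherent Structures of the Spherical $p$-spin spin glass model\\ and their TAP states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basins of steepest descent and TAP states are compared in the pure spherical $p$-spin model, for $p\ge3$, zero field and large $N$. We prove that, up to exponentially small fractions of states and of Gibbs weight, a sudden quench from a physical TAP state ends at the energy minimum that labels the state. It follows that the Stillinger--Weber configurational entropy equals the equilibrium TAP complexity at every temperature below the dynamical transition $T_d$. For $T\ge T_d$ the quench approaches the threshold energy, if $N\to\infty$ before $t\to\infty$. The main tool is a monotonicity principle for the zero-temperature dynamical equations.
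\end{abstract}

\section{Introduction}

The landscape description of glasses uses two notions of configurational entropy. Stillinger and Weber \cite{SW} follow steepest descent from an equilibrium configuration down to a local minimum of the energy, the \emph{inherent structure}, and take the entropy of the outcome. This is the notion used in simulations. Mean-field theory counts instead the stable solutions of the Thouless--Anderson--Palmer (TAP) equations \cite{TAP}. The first notion is dynamical and the second static, and in general they differ \cite{BM}.

The standard example in which they are expected to agree is the spherical $p$-spin model \cite{CS92}. Each of its TAP solutions lies on the ray through a critical point of the energy \cite{KPV,CS95}. Crisanti, Leuzzi and Rizzo \cite{CLR} examined which of these solutions are physical states. They found that two conditions are needed, Plefka's criterion and longitudinal stability. However, the label does not say that a state lies in the \emph{basin} of its minimum. A thermal configuration is at macroscopic distance from the minimum, and the Hessian there can have an extensive number of unstable directions.

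That the dynamics follows the state was predicted by Barrat, Burioni and M\'ezard \cite{BBM}, from an asymptotic ansatz for the dynamical equations of Refs.~\cite{CHS,CK}. Numerical integration supports the prediction for the pure model, and shows that it fails for mixed models just below $T_d$ \cite{FFR}. The equations have been derived rigorously on bounded time intervals \cite{BDG,DS20,DS25}. For a Gibbs initial condition and a bath at another temperature, Dembo and Subag \cite{DS25} give necessary conditions for a localized long-time limit, but not convergence to it. Sellke \cite{Sel} proved that low-temperature Langevin dynamics reaches the threshold from a start independent of the disorder. Static results relate the Gibbs measure to bands or clusters at very low temperature \cite{SubG}, near the static transition \cite{BJ}, and for large $p$ \cite{EMS23}.

In this paper the prediction is proved for the quench to zero temperature, for every $p\ge3$ and throughout the physical region of Ref.~\cite{CLR}. We then obtain the energy and the entropy of the inherent structures at every $T<T_d$. The new ingredient is that, in projective coordinates centred at the minimum, the time derivatives of correlation and integrated response satisfy a closed system with non-negative coefficients. The long-time limit is then controlled by a scalar inequality, which follows from the two conditions of Ref.~\cite{CLR}.

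Section~\ref{sec:def} defines the basin entropy. Section~\ref{sec:tap} recalls the TAP states and states the theorems. The monotonicity principle is proved in Section~\ref{sec:dyn}. It is applied to single states in Section~\ref{sec:states} and to the Gibbs measure in Section~\ref{sec:gibbs}. Section~\ref{sec:high} treats $T\ge T_d$ and mixed models, and Section~\ref{sec:disc} concludes. The dynamical equations are derived in the Appendix.

\section{How to count the basins}\label{sec:def}

For $x,y\in\mathbb R^N$ write $\ip xy=x\cdot y/N$ and $|x|^2=\ip xx$. Let $\Sp=\{|\sigma|=1\}$. Integrals over spheres are taken with the uniform probability measure. A \emph{mixture} is a nonzero polynomial $\nu(x)=\sum_{k\ge2}a_kx^k$ with $a_k\ge0$. Its Hamiltonian is
\[
H_\nu(x)=\sum_k\sqrt{a_k}\,N^{-(k-1)/2}\sum_{i_1,\dots,i_k}g_{i_1\dots i_k}x_{i_1}\cdots x_{i_k},
\qquad \E H_\nu(x)H_\nu(y)=N\nu(\ip xy),
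\]
where the coefficients $g$ are independent standard Gaussians. Unless stated otherwise, $H$ is the pure model $\nu=x^p$ with $p\ge3$.

The energy is $-H$, so the Gibbs measure is $G_\beta(d\sigma)=Z^{-1}e^{\beta H(\sigma)}d\sigma$ and inherent structures are local maxima of $H$. We call $H/N$ the \emph{depth}. Our depths and temperatures are $\sqrt2$ times those of Ref.~\cite{CLR}.

The quench from $\sigma$ is the solution of
\begin{equation}\label{eq:flow}
\dot\sigma_t=\grad H(\sigma_t)=\nabla H(\sigma_t)-\ip{\sigma_t}{\nabla H(\sigma_t)}\sigma_t,\qquad\sigma_0=\sigma .
\end{equation}
Almost surely $H$ has finitely many critical points on $\Sp$, so $\sigma_t$ converges to one of them, denoted $\Phi(\sigma)$. The basin weights and the Stillinger--Weber entropy are
\[
w_\alpha=G_\beta(\Phi^{-1}(\alpha)),\qquad \mathcal S_N(\beta)=-\sum_\alpha w_\alpha\log w_\alpha .
\]
In this definition $t\to\infty$ at fixed $N$.

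The letters $K,c$ denote positive constants independent of $N$. Estimates are meant for large $N$, and ``whp'' means with probability tending to one.

Call a Hamiltonian \emph{regular} if each homogeneous component is bounded in absolute value by $K_0N$ on $\Sp$. For large $K_0$ this fails with probability at most $e^{-N}$, by a standard net argument. By polarization, for regular $H_\nu$ the maps $H_\nu/N$, $\nabla H_\nu$ and $\nabla^2H_\nu$ are bounded and Lipschitz on bounded sets, uniformly in $N$. Here vectors are measured by $|\cdot|$ and matrices by the operator norm. Replacing $g$ by $g'$ changes these maps by at most $K\|g-g'\|_2/\sqrt N$ on bounded sets. By Gronwall's inequality, trajectories on bounded time intervals are therefore $K/\sqrt N$-Lipschitz in $g$ on the regular set.

\begin{lemma}\label{lem:conc}
Suppose the law of $g$ has a log-concave density with respect to the standard Gaussian and gives the regular set probability at least $1-e^{-N}$. Let $X$ be $K/\sqrt N$-Lipschitz on that set, and let $\varepsilon>0$. If $\PP(X\le\varepsilon)\ge e^{-o(N)}$, then $\PP(X>2\varepsilon)\le e^{-cN}$.
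\end{lemma}

\begin{proof}
Extend $X$ with the same Lipschitz constant. By the Bakry--\'Emery criterion \cite{Led}, the extension is within $\varepsilon/2$ of its mean except with probability $e^{-cN}$. The hypothesis forces this mean to be at most $3\varepsilon/2$.
\end{proof}

\section{TAP states of the spherical $p$-spin model}\label{sec:tap}

Let $\kappa=p(p-1)$. If $\alpha$ is a critical point of depth $E$, the TAP functional at $\sqrt q\,\alpha$, multiplied by $-\beta/N$, is
\[
\varphi_\beta(E,q)=\beta Eq^{p/2}+\tfrac12\log(1-q)+\tfrac12\beta^2\bigl[1+(p-1)q^p-pq^{p-1}\bigr].
\]
The TAP equation $\partial_q\varphi_\beta=0$ reads
\begin{equation}\label{eq:tap}
pE=\frac1z+\kappa z,\qquad z=\beta q^{p/2-1}(1-q).
\end{equation}
Following Ref.~\cite{CLR}, we call a solution $(\beta,E,q)$ \emph{physical} if
\begin{equation}\label{eq:phys}
\kappa z^2<1\quad\text{(Plefka's criterion)},\qquad q>\frac{p-2}p\quad\text{(longitudinal stability)}.
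\end{equation}
Then $E$ exceeds the threshold $E_\infty=2\sqrt\kappa/p$, and $z=z(E)$ is the smaller root of the first equation in \eqref{eq:tap}. The complexity is
\begin{equation}\label{eq:Sigma}
\Sigma(E)=\tfrac12\bigl[1-\log(pz^2)+\kappa z^2-E^2\bigr].
\end{equation}
It is strictly decreasing and vanishes at the ground-state depth $E_0>E_\infty$.

The dynamical transition is at $\beta_d^2=(p-1)^{p-1}/[p(p-2)^{p-2}]$. For $\beta>\beta_d$ the equilibrium solution $(E_\beta,q_\beta)$ is defined as follows. Take the larger root of
\begin{equation}\label{eq:mct}
p\beta^2q^{p-2}(1-q)=1,
\end{equation}
so that $q>(p-2)/(p-1)$ and $z^2=(1-q)/p$, and obtain $E$ from \eqref{eq:tap}. This depth increases with $\beta$ and reaches $E_0$ at the static transition $\beta_s$. This defines $(E_\beta,q_\beta)$ for $\beta\le\beta_s$. For $\beta>\beta_s$ put $E_\beta=E_0$ and let $q_\beta$ be the physical solution at that depth. In both cases $(\beta,E_\beta,q_\beta)$ is physical.

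Let $\Crit(E,\eta)$ be the set of critical points with depth in $[E-\eta,E+\eta]$. We use three known facts.
\begin{itemize}
\item[(F1)] If $E_\infty<E-\eta<E\le E_0$, then $N^{-1}\log\#\Crit(E,\eta)\to\Sigma(E-\eta)$ in probability. The total number of critical points is at most $e^{KN}$ whp \cite{ABC,Sub17}.
\item[(F2)] If $\nu$ is a mixture and $b^2\nu(Qr)+r+\log(1-r)\le0$ for all $r\in[0,1)$, then $N^{-1}\log\int_{|x|^2=Q}e^{bH_\nu}\to b^2\nu(Q)/2$ in probability \cite{Tal,Chen}.
\item[(F3)] For $\beta>\beta_s$, $N^{-1}\log Z\to\varphi_\beta(E_0,q_\beta)$ in probability \cite[Theorems 1 and 2]{Sub23}.
\end{itemize}
Under \eqref{eq:mct} one has $E-\beta q^{p/2}=pz$, and substitution gives
\[
\Sigma(E)+\varphi_\beta(E,q)-\tfrac12\beta^2=\tfrac12\bigl[p(1-q)-(E-\beta q^{p/2})^2\bigr]=0 .
\]
Since $\E Z=e^{N\beta^2/2}$, Markov's inequality and (F3) show that for all $\beta>\beta_d$ and $\delta>0$,
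\begin{equation}\label{eq:Zup}
N^{-1}\log Z\le\Sigma(E_\beta)+\varphi_\beta(E_\beta,q_\beta)+\delta\quad\text{whp}.
\end{equation}

The state labelled by $\alpha$ is the Gibbs measure conditioned on the band
\[
\mathcal B(\alpha)=\{\sigma\in\Sp:\ |\ip\sigma\alpha-\sqrt q|\le\eta\}.
\]

\begin{theorem}[States lie in basins]\label{thm:state}
Let $(\beta,E,q)$ be physical, with $E\le E_0$. For every $\varepsilon>0$ there are $\tau,\eta_0,c>0$ such that the following holds whp for each fixed $\eta\in(0,\eta_0]$. All but a fraction $e^{-cN}$ of the points $\alpha\in\Crit(E,\eta)$ satisfy $\Hess H(\alpha)\le-p(E-E_\infty)/2$ and
\[
G_\beta\bigl(\Phi(\sigma)=\alpha\text{ and }|\sigma_t-\alpha|\le\varepsilon\text{ for all }t\ge\tau\bigm|\mathcal B(\alpha)\bigr)\ge1-e^{-cN}.
\]
\end{theorem}

\begin{theorem}[The two entropies agree]\label{thm:gibbs}
Let $\beta>\beta_d$ and $\sigma\sim G_\beta$. For every $\varepsilon>0$ there are $\tau,c>0$ such that, with probability at least $1-e^{-cN}$ over the disorder and $\sigma$, the point $\alpha=\Phi(\sigma)$ is a nondegenerate local maximum of $H$ and
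\begin{equation}\label{eq:good}
|H(\alpha)/N-E_\beta|\le\varepsilon,\qquad|\ip\sigma\alpha-\sqrt{q_\beta}|\le\varepsilon,\qquad|\sigma_\tau-\alpha|\le\varepsilon .
\end{equation}
Moreover, in probability,
\[
-N^{-1}\log w_{\Phi(\sigma)}\to\Sigma(E_\beta),\qquad N^{-1}\mathcal S_N(\beta)\to\Sigma(E_\beta).
\]
\end{theorem}

\begin{theorem}[The plateau]\label{thm:high}
Let $0\le\beta\le\beta_d$ and $\sigma\sim G_\beta$. For each fixed $t$, $H(\sigma_t)/N$ converges in probability to a constant $e(t)$, and $e(t)\to E_\infty$ as $t\to\infty$.
\end{theorem}

Thus the depth reached by the quench leaves its high-temperature value exactly at $T_d$.

For a mixture $\xi$, put $\beta_d(\xi)^2=\inf_{0<q<1}q/[(1-q)\xi'(q)]$. The gap of the bulk of the Hessian is the radial derivative minus $2\sqrt{\xi''(1)}$. In the pure model the quench ends with a positive gap as soon as $\beta>\beta_d$. The next result, anticipated in Ref.~\cite{FFR}, shows that this depends on homogeneity.

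\begin{theorem}[Mixed models]\label{thm:mixed}
Let $H=H_\xi$, where $\xi$ has at least two monomials. There is $\beta_1>\beta_d(\xi)$ with the following property. Suppose $0\le\beta<\beta_1$ and $\beta^2\xi(r)+r+\log(1-r)\le0$ on $[0,1)$. For $\sigma\sim G_\beta$, the radial derivative $\ip{\sigma_t}{\nabla H(\sigma_t)}$ converges in probability to a constant $\mu(t)$, and
\begin{equation}\label{eq:marg}
\liminf_{t\to\infty}\mu(t)\le2\sqrt{\xi''(1)}\le\limsup_{t\to\infty}\mu(t).
\end{equation}
\end{theorem}

If $\xi''(0)=0$, both hypotheses on $\beta$ hold on an interval beyond $\beta_d(\xi)$.

\section{Quench of the spherical $p$-spin model: dynamical equations}\label{sec:dyn}

\subsection{Correlation and response}

Fix a mixture $\nu$, numbers $Q>0$ and $b\ge0$, and a point $x_0$ with $|x_0|^2=Q$. Tilting the disorder by $e^{bH_\nu(x_0)}$ replaces $H_\nu$ by $U(x)=H_\nu(x)+Nb\,\nu(\ip x{x_0})$. We study
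\begin{equation}\label{eq:ref}
\dot x_t=\nabla U(x_t)-\mu(t)x_t
\end{equation}
with a deterministic multiplier $\mu$. Write
\[
C_0(t)=C(t,0),\qquad M(t,u)=\nu''(C(t,u))R(t,u).
\]
The limiting equations, with $R(t,s)$ defined for $t\ge s$, are
\begin{align}
\partial_tR(t,s)&=-\mu(t)R(t,s)+\int_s^tM(t,u)R(u,s)\,du,\qquad R(s,s)=1,\label{eq:R}\\
C_0(t)&=Q\Bigl[R(t,0)+b\int_0^tR(t,u)\nu'(C_0(u))\,du\Bigr],\label{eq:C0}\\
C(t,s)&=\frac{C_0(t)C_0(s)}Q+\int_0^t\!\!\int_0^sR(t,u)\nu'(C(u,v))R(s,v)\,dv\,du .\label{eq:C}
\end{align}
For a continuous solution, $C$ is symmetric and has continuous derivatives $\partial_tC$, $\partial_sC$, $\partial_t\partial_sC$. Put $\mathcal Lf(t)=f'(t)+\mu(t)f(t)-\int_0^tM(t,u)f(u)\,du$. Since $R$ is the Green function of $\mathcal L$, for \emph{all} $t,s\ge0$ we have
\begin{equation}\label{eq:LC}
[\mathcal LC(\cdot,s)](t)=\int_0^s\nu'(C(t,u))R(s,u)\,du+b\,\nu'(C_0(t))C_0(s).
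\end{equation}
This is the form found in Refs.~\cite{BBM,FFR}. Define also
\begin{align*}
e(t)&=\int_0^t\nu'(C(t,u))R(t,u)\,du+b\,\nu(C_0(t)),\\
r(t)&=\int_0^t\bigl[C\nu''(C)+\nu'(C)\bigr](t,u)\,R(t,u)\,du+b\,C_0(t)\nu'(C_0(t)).
\end{align*}

\begin{proposition}\label{prop:dmft}
Let $\mu\in C^1[0,\tau]$, and let $(C,R)$ be a continuous solution of \eqref{eq:R}--\eqref{eq:C} on $[0,\tau]$. For every $\varepsilon>0$, with probability at least $1-e^{-cN}$ the solution of \eqref{eq:ref} exists on $[0,\tau]$ and satisfies there
\[
|\ip{x_t}{x_s}-C(t,s)|+|U(x_t)/N-e(t)|+|\ip{x_t}{\nabla U(x_t)}-r(t)|\le\varepsilon .
\]
\end{proposition}

This is the noiseless analogue of results in Refs.~\cite{BDG,DS20,DS25}. A proof is given in the Appendix.

We shall use two self-consistent choices of $\mu$, both polynomial in $(C,R)$. For either choice, Picard iteration (first $R$, then $C_0$, then $C$) gives a unique local solution. It continues as long as it is bounded, and $\mu$ is $C^1$.

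\begin{lemma}\label{lem:pos}
Every solution has $R\ge0$ and $C\ge0$. If $C\le Q$, then
\begin{equation}\label{eq:Rbound}
R(t,s)\le e^{-\int_s^t\mu}J(t-s),\qquad J(u)=\int e^{\lambda u}\rho(d\lambda),
\end{equation}
where $\rho$ is the semicircle law of variance $\nu''(Q)$.
\end{lemma}

\begin{proof}
The function $\tilde R(t,s)=e^{\int_s^t\mu}R(t,s)$ solves
\begin{equation}\label{eq:Rt}
\partial_t\tilde R(t,s)=\int_s^t\nu''(C(t,u))\tilde R(t,u)\tilde R(u,s)\,du,\qquad\tilde R(s,s)=1 .
\end{equation}
For a function $F$ of two times, let $n_F(\tau)$ be the supremum of its negative part over times at most $\tau$. The negative part of a product of bounded factors is at most a constant times the sum of their negative parts. So on a compact interval of existence, \eqref{eq:Rt}, \eqref{eq:C0} and \eqref{eq:C} give
\[
n_R(\tau)\le K\int_0^\tau(n_R+n_C),\qquad n_C(\tau)\le Kn_R(\tau)+K\int_0^\tau n_C .
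\]
Both vanish by Gronwall's inequality. The Picard iterates of \eqref{eq:Rt} increase with the kernel $\nu''(C)$. For the constant kernel $\nu''(Q)$ the solution is $J(t-s)$, by the Catalan recursion for the moments of $\rho$.
\end{proof}

\subsection{The monotonicity principle}

Let $\chi(t,s)=\int_s^tR(t,u)\,du$ be the integrated response.

\begin{proposition}\label{prop:mono}
Let $b>0$ and $z=bQ$, and choose
\begin{equation}\label{eq:gauge}
\mu(t)=\frac1z+b\,\nu'(C_0(t))+\int_0^tM(t,u)\,du .
\end{equation}
Then the solution is global, $C$ is non-increasing in each argument, and
\begin{equation}\label{eq:fdt}
\chi(t,0)+b\,C_0(t)=z .
\end{equation}
If in addition
\begin{equation}\label{eq:erg}
z^2\nu'(x)(1-x/Q)<x\qquad\text{for all }0<x\le Q,
\end{equation}
then $C(t,t)\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: a conserved quantity.} Integrating \eqref{eq:R} gives
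\begin{equation}\label{eq:chi}
\partial_t\chi(t,s)=1-\mu(t)\chi(t,s)+\int_s^tM(t,u)\chi(u,s)\,du .
\end{equation}
By this and \eqref{eq:LC} at $s=0$, the left side $f$ of \eqref{eq:fdt} satisfies $\mathcal Lf=1+bz\,\nu'(C_0)$ and $f(0)=z$. By \eqref{eq:gauge} the constant $z$ solves the same linear problem. This proves \eqref{eq:fdt}.

\emph{Step 2: the derivative of the correlation.} Put
\[
A(t,s)=-\partial_sC(t,s)\quad(t,s\ge0),\qquad B(t,s)=\partial_t\chi(t,s)\quad(t\ge s).
\]
By symmetry $\partial_tC(t,s)=-A(s,t)$. Write $R(s,u)=-\partial_u\chi(s,u)$ and integrate by parts. By \eqref{eq:fdt}, the right side of \eqref{eq:LC} becomes
\[
z\,\nu'(C_0(t))-\int_0^s\nu''(C(t,u))A(t,u)\chi(s,u)\,du .
\]
The first term does not depend on $s$, and $\chi(s,s)=0$. Applying $-\partial_s$ to \eqref{eq:LC} therefore gives
\begin{equation}\label{eq:A}
(\partial_t+\mu(t))A(t,s)=\int_0^tM(t,u)A(u,s)\,du+\int_0^s\nu''(C(t,u))A(t,u)B(s,u)\,du .
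\end{equation}
By \eqref{eq:fdt}, the initial value is $A(0,s)=-C_0'(s)=B(s,0)/b$.

\emph{Step 3: the derivative of the response.} Insert $\chi(u,s)=\int_s^uB(w,s)\,dw$ into \eqref{eq:chi} and use \eqref{eq:gauge}. The result is
\begin{equation}\label{eq:B1}
B(t,s)=1-\int_s^t\Lambda(t,w)B(w,s)\,dw,\qquad
\Lambda(t,w)=\frac1z+b\,\nu'(C_0(t))+\int_0^wM(t,u)\,du .
\end{equation}
Since $\partial_tR(t,u)=-\partial_uB(t,u)$, integration by parts gives
\begin{align*}
\int_0^w\nu''(C(t,u))\partial_tR(t,u)\,du={}&\nu''(C_0(t))B(t,0)-\nu''(C(t,w))B(t,w)\\
&-\int_0^w\nu'''(C(t,u))A(t,u)B(t,u)\,du .
\end{align*}
In $\partial_t\Lambda$, the first term on the right cancels $b\,\nu''(C_0)C_0'$. Hence
\begin{equation}\label{eq:dLambda}
-\partial_t\Lambda(t,w)=\nu''(C(t,w))B(t,w)+\int_0^w\nu'''(C(t,u))\bigl[A(u,t)R(t,u)+A(t,u)B(t,u)\bigr]du .
\end{equation}
As $\Lambda(t,t)=\mu(t)$, differentiating \eqref{eq:B1} yields
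\begin{equation}\label{eq:B}
(\partial_t+\mu(t))B(t,s)=\int_s^t\bigl[-\partial_t\Lambda(t,w)\bigr]B(w,s)\,dw,\qquad B(s,s)=1 .
\end{equation}

\emph{Step 4: positivity.} Equations \eqref{eq:A}, \eqref{eq:dLambda} and \eqref{eq:B} form a closed system for $(A,B)$. By Lemma~\ref{lem:pos}, all coefficients on their right sides are non-negative. Work on a compact interval of existence and use variation of constants. Equation \eqref{eq:B} gives
\[
n_B(\tau)\le K\int_0^\tau(n_A+n_B).
\]
Fix $\tau$, and let $a(t)$ be the supremum of the negative part of $A$ on $[0,t]\times[0,\tau]$. Equation \eqref{eq:A} and its initial value give $a(t)\le Kn_B(\tau)+K\int_0^ta$ for $t\le\tau$. Thus $n_A(\tau)\le Kn_B(\tau)$, and then $n_B(\tau)\le K\int_0^\tau n_B$. It follows that $A\ge0$ and $B\ge0$.

So $C$ is non-increasing in each argument, and $0\le C\le Q$. Since $\mu>0$, \eqref{eq:Rbound} bounds $R$ on bounded intervals, and the solution is global.

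\emph{Step 5: the limit.} Put $\Gamma(t,w)=Q-\chi(t,w)/b$. This function is non-increasing in $t$ and non-decreasing in $w$. By \eqref{eq:fdt}, $0\le C_0(t)=\Gamma(t,0)\le\Gamma(t,w)\le Q$. Let
\[
x=\lim_{w\to\infty}\Gamma(\infty,w)\in[0,Q].
\]
Using $C(t,u)\le C_0(t)$ and then the convexity of $\nu'$, we find
\[
\Lambda(t,w)\le\frac1z+b\,\nu'(C_0(t))+b\,\nu''(C_0(t))\bigl[\Gamma(t,w)-C_0(t)\bigr]\le\frac1z+b\,\nu'(\Gamma(t,w)).
\]
So $\Lambda$ is bounded. By \eqref{eq:dLambda} it decreases in $t$, to a limit $\Lambda(\infty,w)\le1/z+b\,\nu'(x)$.

The function $B(\cdot,s)$ is non-negative, with integral $\chi(\infty,s)\le z$. By dominated convergence in \eqref{eq:B1}, $B(t,s)$ has a limit as $t\to\infty$. Integrability forces this limit to be zero. Therefore
\[
1=\int_s^\infty\Lambda(\infty,w)B(w,s)\,dw\le\Bigl[\frac1z+b\,\nu'(x)\Bigr]\chi(\infty,s).
\]
As $s\to\infty$, $\chi(\infty,s)\to z(1-x/Q)$. Rearranging gives $z^2\nu'(x)(1-x/Q)\ge x$. Under \eqref{eq:erg} this forces $x=0$. Finally $0\le C(t,t)\le C_0(t)\to\Gamma(\infty,0)\le x$.
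\end{proof}

\section{Quench of the spherical $p$-spin model: physical states}\label{sec:states}

Fix a physical solution $(\beta,E,q)$ with $E\le E_0$. Write $\varphi=\varphi_\beta(E,q)$ and
\[
\nu(x)=(1+x)^p-1-px,\qquad Q=\frac{1-q}q,\qquad b=\beta q^{p/2}.
\]
Then $bQ$ is the number $z$ of \eqref{eq:tap}, and $\varphi=bE+\frac12\log(1-q)+\frac12b^2\nu(Q)$.

\begin{lemma}\label{lem:phys}
The conditions \eqref{eq:phys} imply \eqref{eq:erg}.
\end{lemma}

\begin{proof}
Longitudinal stability says that $p-2<2/Q$. Hence $(1+u)^{p-2}\le e^{2u/Q}\le(1-u/Q)^{-2}$ for $0\le u<Q$. For $0<x<Q$ this gives
\[
\nu'(x)=\kappa\int_0^x(1+u)^{p-2}du\le\frac{\kappa x}{1-x/Q}.
\]
Now use Plefka's criterion $\kappa z^2<1$. The case $x=Q$ is immediate.
\end{proof}

\subsection{Projective coordinates}

For $\alpha\in\Sp$ and $y\perp\alpha$, let $h_\alpha(y)$ be the sum of the terms of degree at least two in the expansion of $H(\alpha+y)$. For deterministic $\alpha$, the field $h=h_\alpha$ has covariance $N\nu(\ip y{y'})$ and is independent of $(H(\alpha),\nabla H(\alpha))$. It lives in dimension $N-1$. Rescaling turns it into $H_\nu$ in that dimension, times a factor $1+O(1/N)$ which affects neither (F2) nor Proposition~\ref{prop:dmft}. We take the regularity constant for $h$ so large that every $h_\alpha$ is regular whenever $H$ is.

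Let $\alpha$ be critical with depth $E'$, so that $H(\alpha+y)=NE'+h(y)$. By Euler's identity,
\[
\nabla H(\alpha+y)=\nabla h(y)+\ell_{E'}(y)\,\alpha,\qquad\ell_{E'}(y)=pE'+p\,h(y)/N-\ip y{\nabla h(y)} .
\]
Suppose that
\begin{equation}\label{eq:proj}
\dot y=\nabla h(y)-\ell_{E'}(y)\,y .
\end{equation}
The right side equals $\nabla H(\alpha+y)-\ell_{E'}(y)(\alpha+y)$. By homogeneity, $\sigma=(\alpha+y)/\sqrt{1+|y|^2}$ then satisfies $\dot\sigma=(1+|y|^2)^{p/2-1}\grad H(\sigma)$. Thus \eqref{eq:proj} is the quench, up to a change of time. Note also that $|\sigma-\alpha|\le|y|$.

The multiplier in \eqref{eq:proj} matches the one in Proposition~\ref{prop:mono}. Indeed,
\[
(p-1)\nu'(x)-x\nu''(x)=\nu''(x)-\kappa,\qquad p\nu(x)-x\nu'(x)=\nu'(x)-\kappa x .
\]
For the solution of Proposition~\ref{prop:mono}, \eqref{eq:fdt} and the TAP equation \eqref{eq:tap} therefore give
\begin{equation}\label{eq:match}
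pE+pe(t)-r(t)=pE-\kappa z+b\,\nu'(C_0(t))+\int_0^tM(t,u)\,du=\mu(t).
\end{equation}

\subsection{Weights of the bands}

For a subset $D$ of the sphere $\{y\perp\alpha:|y|^2=Q\}$, let $Y(h;D)=\int_De^{bh(y)}dy$. Let $Y=Y(h)$ be the integral over the whole of this sphere, so that $\E Y=e^{Nb^2\nu(Q)/2}$.

Write $\sigma\in\mathcal B(\alpha)$ as $s\alpha+\sqrt{1-s^2}\,u$ with $u\perp\alpha$ and $|u|=1$, and set $y(\sigma)=\sqrt Q\,u$. The density of $s$ is $e^{o(N)}(1-s^2)^{(N-3)/2}$. At $s=\sqrt q$ we have $\beta H(\sigma)=b[NE'+h(y(\sigma))]$. So for $\alpha\in\Crit(E,\eta)$ with $h_\alpha$ regular, and for every $D$,
\begin{equation}\label{eq:band}
\int_{\mathcal B(\alpha)}\mathbf 1_{\{y(\sigma)\in D\}}e^{\beta H(\sigma)}d\sigma=e^{N[\varphi+O(\eta)+o(1)]}\,\frac{Y(h_\alpha;D)}{\E Y}.
\end{equation}

\begin{lemma}\label{lem:Y}
For every $\delta>0$ there is $c>0$ such that
\[
\PP(Y<e^{-\delta N}\E Y)\le e^{-cN},\qquad\E\bigl[Y;\,Y>e^{\delta N}\E Y\bigr]\le e^{-cN}\E Y .
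\]
\end{lemma}

\begin{proof}
At $x=Qr$, \eqref{eq:erg} reads $b^2Q\nu'(Qr)<r/(1-r)$. Integrating gives the hypothesis of (F2). So $X=N^{-1}\log(Y/\E Y)$ tends to zero in probability. It is $K/\sqrt N$-Lipschitz, and Lemma~\ref{lem:conc} applied to $|X|$ gives the first bound.

Now tilt the law of $h$ by $Y/\E Y$. By rotation invariance, $X$ then has the law of $X(h+Nb\,\nu(\ip\cdot{y_0}))$ for a fixed $y_0$ and untilted $h$. This is again a $K/\sqrt N$-Lipschitz function of Gaussian coefficients. For every $\delta'>0$, the tilted probability of $|X|\le\delta'$ is at least $e^{-\delta'N}/2$. Hence that of $X\le\delta/2$ is $e^{-o(N)}$, and Lemma~\ref{lem:conc} gives the second bound.
\end{proof}

\begin{lemma}\label{lem:KR}
Let $0<\eta<E-E_\infty$. Let $X\ge0$ be a rotation-invariant function of $h$ with $\E X^2\le e^{KN}$. Then
\[
\E\sum_{\alpha\in\Crit(E,\eta)}X(h_\alpha)\le e^{N\Sigma(E-\eta)+o(N)}\bigl(\E X+e^{-N^{3/2}}\bigr).
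\]
\end{lemma}

\begin{proof}
The Hessian at a critical point of depth $E'$ is $W-pE'$. Here $W=\nabla^2h(0)$ is a GOE matrix with off-diagonal variance $\kappa/N$. By the Kac--Rice formula, as in Ref.~\cite{ABC}, the left side is
\[
e^{o(N)}(e/p)^{N/2}\int_{E-\eta}^{E+\eta}e^{-NE'^2/2}\,\E\bigl[|\det(W-pE')|\,X\bigr]\,dE'.
\]
Let $\delta_0=p(E-\eta-E_\infty)$ and $T=\operatorname{Tr}\log\max(|W-pE'|,\delta_0)$. Then $|\det(W-pE')|\le e^T$, and $T$ is $O(1)$-Lipschitz in the Gaussian coefficients. By the semicircle law, $\E T=N(\kappa z'^2/2-\log z')+o(N)$ with $z'=z(E')$, uniformly in $E'$.

The event $T>\E T+N^{0.9}$ has probability at most $e^{-cN^{1.8}}$. Since $\E e^{4T}\le e^{KN}$, H\"older's inequality bounds its contribution by $e^{-c'N^{1.8}}$. The complementary event contributes at most $e^{\E T+o(N)}\E X$. Comparison with \eqref{eq:Sigma} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:state}}

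Put $\gamma=p(E-E_\infty)/4$ and require $\eta_0\le\gamma/p$. Except with exponentially small probability,
\begin{equation}\label{eq:hgood1}
h\text{ is regular},\qquad\nabla^2h(0)\le2\sqrt\kappa+\gamma .
\end{equation}
If this holds for $h_\alpha$ with $\alpha\in\Crit(E,\eta)$, then $\Hess H(\alpha)\le-2\gamma$. Along \eqref{eq:proj}, for $|y|\le1$,
\[
\tfrac12\tfrac d{dt}|y|^2\le(-2\gamma+K|y|)\,|y|^2 .
\]
So there is $\varepsilon_1\in(0,\varepsilon]$ such that, once $|y|\le\varepsilon_1$, the norm $|y|$ decreases to zero. By Lemma~\ref{lem:phys} and Proposition~\ref{prop:mono}, we can fix $t_0$ with $C(t_0,t_0)<\varepsilon_1^2/16$.

Take $\mu$ from \eqref{eq:gauge}. For $\delta>0$, let $D_h$ be the set of $y_0$ with $|y_0|^2=Q$ for which the solution of $\dot x=\nabla h(x)-\mu x$, $x_0=y_0$, fails to satisfy
\[
\bigl||x_t|^2-C(t,t)\bigr|\le\delta,\qquad|\ell_E(x_t)-\mu(t)|\le\delta\qquad(0\le t\le t_0).
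\]
Let $\sigma\in\mathcal B(\alpha)$ with $y(\sigma)\notin D_h$. The path $x_t$ started at $y(\sigma)$ solves \eqref{eq:proj} up to an error $K(\delta+\eta)$. Its starting point is within $K\eta$ of the projective coordinate of $\sigma$. By Gronwall's inequality, if $\delta$ and $\eta_0$ are small, the true solution satisfies $|y_t|^2\le Q+1$ on $[0,t_0]$ and $|y_{t_0}|\le\varepsilon_1$. Hence $\Phi(\sigma)=\alpha$, and $|\sigma_t-\alpha|\le\varepsilon$ for all $t\ge\tau:=t_0(Q+2)^{p/2}$. Fix such a $\delta$.

The ratio $\E Y(h;D_h)/\E Y$ is the probability that a fixed $y_0$ belongs to $D_h$ when the disorder is tilted by $e^{bh(y_0)}$. By Proposition~\ref{prop:dmft} and \eqref{eq:match}, it is at most $e^{-4c_1N}$ for some $c_1>0$. Apply Markov's inequality and Lemma~\ref{lem:Y}. Except with probability $e^{-c_2N}$, the field $h$ satisfies \eqref{eq:hgood1} and
\begin{equation}\label{eq:hgood2}
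Y(h;D_h)\le e^{-3c_1N}\E Y,\qquad Y(h)\ge e^{-c_1N}\E Y .
\end{equation}
The constants $c_1,c_2$ do not depend on $\eta$. After decreasing $\eta_0$, \eqref{eq:band} shows that $\{y(\sigma)\in D_h\}$ then carries at most a fraction $e^{-c_1N}$ of the weight of the band.

Finally apply Lemma~\ref{lem:KR} to the indicator that \eqref{eq:hgood1} or \eqref{eq:hgood2} fails. The expected number of exceptional $\alpha$ is at most $e^{N[\Sigma(E-\eta)-c_2]+o(N)}$. By (F1), whp they form at most a fraction $e^{-c_2N/2}$ of $\Crit(E,\eta)$. \qed

\section{Quench of the spherical $p$-spin model: the Gibbs measure}\label{sec:gibbs}

We prove Theorem~\ref{thm:gibbs}. Take $(E,q)=(E_\beta,q_\beta)$, write $\Sigma=\Sigma(E)$, and keep the notation of Section~\ref{sec:states}.

\subsection{The inherent structure}

Fix a small $\varepsilon>0$ and take $\tau$ from Theorem~\ref{thm:state}. Define
\[
X(\sigma,g)=|\grad H(\sigma_\tau)|+|H(\sigma_\tau)/N-E|+|\ip\sigma{\sigma_\tau}-\sqrt q|+\bigl(\lambda_{\max}(\Hess H(\sigma_\tau))+2\gamma\bigr)_+ .
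\]
If $H$ is regular and $\eta\le\varepsilon$, the configurations described in Theorem~\ref{thm:state} have $X\le K_1\varepsilon$, with $K_1$ independent of $\varepsilon$. Those attached to different $\alpha$ lie in different basins, so their weights add.

Let $\delta>0$. By Lemmas~\ref{lem:Y} and \ref{lem:KR} and (F1), whp all but an exponentially small fraction of $\Crit(E,\eta)$ has $Y(h_\alpha)\ge e^{-\delta N/2}\E Y$. Choose $\eta$ small in terms of $\delta$, which does not change $\tau$. Then (F1) and \eqref{eq:band} give
\begin{equation}\label{eq:Zlow}
\int_{\{X\le K_1\varepsilon\}}e^{\beta H}d\sigma\ge e^{N(\Sigma+\varphi-\delta)}\quad\text{whp}.
\end{equation}
Since $\delta$ is arbitrary, \eqref{eq:Zup} yields $\E G_\beta(X\le K_1\varepsilon)\ge e^{-o(N)}$.

We now raise this probability to nearly one. Fix $\sigma^\circ\in\Sp$. By rotation invariance, the law of $X(\sigma,g)$ for $\sigma\sim G_\beta$ is the law of $X(\sigma^\circ,g)$ under the probability measure
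\[
d\hat\PP=\exp\bigl[\beta H(\sigma^\circ)-\log Z\bigr]\,d\PP .
\]
The density is log-concave, because $H(\sigma^\circ)$ is linear in $g$ and $\log Z$ is convex. Regularity is rotation invariant, so it has the same probability under $\hat\PP$ and $\PP$. On the regular set $X(\sigma^\circ,\cdot)$ is $K(\tau)/\sqrt N$-Lipschitz. By Lemma~\ref{lem:conc}, with probability at least $1-e^{-cN}$, $H$ is regular and $X\le2K_1\varepsilon$.

On this event, for small $\varepsilon$, we have $\Hess H\le-\gamma$ on a ball around $\sigma_\tau$ whose radius does not depend on $\varepsilon$. While the quench stays in this ball, $|\grad H(\sigma_t)|\le2K_1\varepsilon e^{-\gamma(t-\tau)}$. The remaining path thus has length at most $2K_1\varepsilon/\gamma$ and never leaves the ball. It converges to a nondegenerate local maximum, and \eqref{eq:good} holds with $K\varepsilon$ in place of $\varepsilon$. This proves the first assertion.

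\subsection{The entropy}

Fix $\delta>0$, and let $\eta$ be small in terms of $\delta$. Let $\mathcal G$ be the set of $\sigma$ satisfying \eqref{eq:good} with $\varepsilon=\eta$. Then $G_\beta(\mathcal G^c)\to0$ in probability. We discard three families of basins, each of total weight tending to zero in probability.

First discard the basins that have less than half of their weight in $\mathcal G$. Their total weight is at most $2G_\beta(\mathcal G^c)$. Every remaining basin of positive weight has $\alpha\in\Crit(E,\eta)$ and $w_\alpha\le2G_\beta(\mathcal B(\alpha))$. By \eqref{eq:Zlow}, $Z\ge e^{N(\Sigma+\varphi-\eta)}$ whp. Hence \eqref{eq:band} gives, whp for all these $\alpha$,
\[
w_\alpha\le e^{N(-\Sigma+K\eta)}\,Y(h_\alpha)/\E Y .
\]

Next discard those with $Y(h_\alpha)>e^{\delta N}\E Y$. By Lemma~\ref{lem:KR} and the second bound of Lemma~\ref{lem:Y}, the sum of the right side over these $\alpha$ has mean at most $e^{N[K'\eta-c(\delta)]+o(N)}$. This tends to zero for small $\eta$.

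Last discard those with $w_\alpha<e^{-N(\Sigma+\delta)}$. By (F1), their total weight is at most $e^{N(K\eta-\delta)}$ whp.

All remaining basins satisfy $|N^{-1}\log w_\alpha+\Sigma|\le2\delta$. This proves the convergence of $-N^{-1}\log w_{\Phi(\sigma)}$. A family of at most $e^{KN}$ basins with total weight $u$ contributes at most $uKN+1$ to $\mathcal S_N$. By (F1), the discarded basins therefore contribute $o(N)$, and $N^{-1}\mathcal S_N\to\Sigma$. \qed

\section{Quench above the dynamical transition, and mixed models}\label{sec:high}

Theorems~\ref{thm:high} and \ref{thm:mixed} are proved together. Let $H=H_\xi$, with $\xi=x^p$ in the pure case, and put $\kappa=\xi''(1)$. Fact (F2) applies with $\nu=\xi$, $Q=1$, $b=\beta$. This is assumed in Theorem~\ref{thm:mixed}. In Theorem~\ref{thm:high} it follows by integrating $\beta^2\xi'(r)\le r/(1-r)$.

Solve \eqref{eq:R}--\eqref{eq:C} for these parameters with $\mu(t)=r(t)$. By \eqref{eq:LC}, $\frac d{dt}C(t,t)=2\mu(t)[1-C(t,t)]$, so $C(t,t)=1$. By Proposition~\ref{prop:dmft}, $C$ is a limit of overlaps, so $C\le1$. Lemma~\ref{lem:pos} gives $\mu\ge0$ and shows that the solution is global.

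The solution of \eqref{eq:ref} solves \eqref{eq:flow} for $U$ up to a small error. By Gronwall's inequality, the conclusion of Proposition~\ref{prop:dmft} holds for the quench under the tilted disorder. We transfer it to the Gibbs measure by the usual planting argument, as in Ref.~\cite{EMS23}. The integral of $e^{\beta H}$ over the exceptional initial points has mean at most $e^{-cN}\E Z$. By (F2), $Z\ge e^{-cN/2}\E Z$ whp. So for $\sigma\sim G_\beta$, the overlap, the depth and the radial derivative converge in probability to $C$, $e$ and $\mu$.

By regularity $e$ and $\mu$ are bounded. Also $\frac d{dt}H(\sigma_t)/N=|\dot\sigma_t|^2$, so $e$ is non-decreasing, and for $t\ge s$
\[
2[1-C(t,s)]\le(t-s)[e(t)-e(s)],\qquad|\mu(t)-\mu(s)|+|C_0(t)-C_0(s)|\le K\sqrt{1-C(t,s)} .
\]
Thus on windows of bounded length at large times, $C\to1$ and the oscillations of $\mu$ and $C_0$ tend to zero. By \eqref{eq:Rt},
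\begin{equation}\label{eq:Rlim}
R(t,t-u)-e^{-\mu(t)u}J(u)\to0\qquad(t\to\infty,\ u\text{ fixed}).
\end{equation}

\emph{Suppose $\limsup\mu<2\sqrt\kappa$.} Since $u^{-1}\log J(u)\to2\sqrt\kappa$, there is $u$ with $R(t,t-u)\ge2$ for all large $t$. For times after $s$, $R(\cdot,0)$ solves the same linear equation as $R(\cdot,s)$, with an additional non-negative source. Hence $R(t,0)\ge R(t,s)R(s,0)$. As $R>0$ by \eqref{eq:Rt}, $R(t,0)$ is unbounded. But \eqref{eq:C0} gives $R(t,0)\le C_0(t)\le1$. This contradiction proves the right inequality of \eqref{eq:marg}.

\emph{Suppose $\liminf\mu>2\sqrt\kappa$.} By \eqref{eq:Rbound}, $R(t,s)\le Ke^{-c(t-s)}$. Take $t_n\to\infty$ along which $\mu\to\mu_*$ and $C_0\to a$. Put
\[
\chi_*=\int_0^\infty e^{-\mu_*u}J(u)\,du=\int\frac{\rho(d\lambda)}{\mu_*-\lambda}\in(0,\kappa^{-1/2}).
\]
By \eqref{eq:Rlim} and dominated convergence in \eqref{eq:C0} and \eqref{eq:C},
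\[
a=\beta\chi_*\xi'(a),\qquad1=a^2+\chi_*^2\,\xi'(1).
\]
With $a_0^2=1-\xi'(1)/\xi''(1)>0$, it follows that
\begin{equation}\label{eq:sf}
a_0<a<1,\qquad\beta^2=\Psi(a):=\frac{a^2\xi'(1)}{(1-a^2)\,\xi'(a)^2}.
\end{equation}

In the pure model, \eqref{eq:sf} says that $q=a^2>(p-2)/(p-1)$ solves \eqref{eq:mct}. This forces $\beta>\beta_d$. So \eqref{eq:marg} holds for $\beta\le\beta_d$. Since $\mu=pe$ is monotone, $e(t)\to E_\infty$, which is Theorem~\ref{thm:high}.

If $\xi$ has at least two monomials, the Cauchy--Schwarz inequality gives $\xi'(a)^2<\xi'(1)\xi'(a^2)$ for $0<a<1$. Therefore
\[
\Psi(a)>\frac{a^2}{(1-a^2)\,\xi'(a^2)}\ge\beta_d(\xi)^2 .
\]
As $\Psi$ diverges at $1$, it attains its minimum $\beta_1^2$ on $[a_0,1)$, and $\beta_1>\beta_d(\xi)$. For $\beta<\beta_1$, \eqref{eq:sf} is impossible. This proves Theorem~\ref{thm:mixed}. \qed

\section{Conclusion and Discussion}\label{sec:disc}

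In the pure spherical model, the count of physical TAP solutions at equilibrium gives the entropy of the basins of steepest descent, at every temperature below $T_d$. Each static ingredient of Ref.~\cite{CLR} has a dynamical role. The variable $z$, which labels a state independently of temperature, is the conserved quantity \eqref{eq:fdt}. The TAP equation identifies the quench with the monotone flow, through \eqref{eq:match}. Plefka's criterion and longitudinal stability together prevent this flow from stopping before it reaches the minimum.

Proposition~\ref{prop:mono} holds for every mixture. Homogeneity is what makes its flow a time change of steepest descent, and Theorem~\ref{thm:mixed} shows that the quench behaves differently without it.

Two questions are not settled here. Our positivity argument uses the absence of thermal noise, so it does not cover a quench to an arbitrary positive temperature. And for $T\ge T_d$ we control only times that do not grow with $N$, which does not determine $\mathcal S_N$ in that range.

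\appendix
\section{Appendix}

Here we prove Proposition~\ref{prop:dmft}. By rotation invariance take $x_0=\sqrt Q\,(1,\dots,1)$.

We use the linear case of state evolution for mixed $p$-spin models \cite[Proposition 3.1]{EMS21}. Let each $x^k$ be a fixed linear combination of $x^0=x_0$ and $w^1,\dots,w^k$, in which $w^{j+1}$ has coefficient $\theta_{kj}$. Let
\[
w^{k+1}=\nabla H_\nu(x^k)-\sum_{j<k}\nu''(C_{kj})\,\theta_{kj}\,x^j,
\]
where $C_{kj}$ is the limit of $\ip{x^k}{x^j}$. The cited result says that these limits exist in probability, and that they are determined recursively by
\[
\ip{w^{k+1}}{w^{j+1}}\to\nu'(C_{kj}),\qquad\ip{w^{k+1}}{x_0}\to0 .
\]

Fix a step $\Delta>0$, put $\mu_k=\mu(k\Delta)$, and consider
\begin{equation}\label{eq:euler}
x^{k+1}=(1-\Delta\mu_k)x^k+\Delta\bigl[\nabla H_\nu(x^k)+b\,\nu'(C_{k0})x_0\bigr].
\end{equation}
Expressing the gradient through $w^{k+1}$ shows that this iteration has the form above. Write $\theta_{kj}=\Delta R_{kj}$ and $M_{kj}=\nu''(C_{kj})R_{kj}$. Then $R_{j+1,j}=1$ and
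\begin{align*}
R_{k+1,j}&=(1-\Delta\mu_k)R_{kj}+\Delta^2\sum_{j<l<k}M_{kl}R_{lj}\qquad(j<k),\\
C_{k+1,j}&=(1-\Delta\mu_k)C_{kj}+\Delta^2\sum_{l<k}M_{kl}C_{lj}+\Delta^2\sum_{l<j}\nu'(C_{kl})R_{jl}+\Delta b\,\nu'(C_{k0})C_{0j}.
\end{align*}
The second equation is used first for $j\le k$ and then, with symmetry, for $j=k+1$.

These recursions are an Euler scheme for \eqref{eq:R} and \eqref{eq:LC}. The continuous solution satisfies them up to $o(\Delta)$, uniformly on $[0,\tau]$. Let $d_k$ be the largest discrepancy among entries with indices at most $k$. As long as $d_k\le1$, we have $d_{k+1}\le(1+K\Delta)d_k+o(\Delta)$, apart from the $O(\Delta)$ error in the new entry $R_{k+1,k}$. So the scheme converges uniformly to $(C,R)$ as $\Delta\to0$.

Let $\pi$ be the projection onto the ball of radius $1+\max_t\sqrt{C(t,t)}$, and replace $\nabla U(x)$ by $\nabla U(\pi x)$ in \eqref{eq:ref}. On the regular set the new vector field is globally Lipschitz, uniformly in $N$. For small $\Delta$, whp the iterates \eqref{eq:euler} stay inside the ball. They then form an Euler scheme for this field, up to errors that vanish as $N\to\infty$. Letting $N\to\infty$ and then $\Delta\to0$ gives $\ip{x_t}{x_s}\to C(t,s)$ uniformly, in probability. In particular the projection is inactive whp.

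The velocity $\dot x_t$ is Lipschitz in $t$, uniformly in $N$. By taking difference quotients, $\ip{\dot x_t}{x_s}$ and $\ip{\dot x_t}{\dot x_s}$ converge uniformly to $\partial_tC$ and $\partial_t\partial_sC$. Put $P(t,s)=(\partial_t+\mu(t))C(t,s)$. Then
\[
\ip{\nabla U(x_t)}{x_t}\to P(t,t),\qquad\frac d{dt}\frac{U(x_t)}N=\ip{\nabla U(x_t)}{\dot x_t}\to\partial_sP(t,s)\big|_{s=t}.
\]
By \eqref{eq:LC} these limits equal $r(t)$ and $e'(t)$. Also $U(x_0)/N\to b\,\nu(Q)=e(0)$. So all three errors in the Proposition tend to zero uniformly, in probability.

Finally, consider the supremum of the sum of the three errors along the truncated flow, with $U$ and $\nabla U$ evaluated at $\pi x_t$. It is $K/\sqrt N$-Lipschitz on the regular set, so Lemma~\ref{lem:conc} gives the exponential bound. When this supremum is small the projection is inactive, and the truncated flow is the solution of \eqref{eq:ref}. \qed

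\end{document}
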